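# A Short Proof that COmbINE is Sound and Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several experiments on one system may manipulate different variables and record different, overlapping sets of them. The COmbINE algorithm of Triantafillou and Tsamardinos turns the independencies found in such experiments into a SAT instance. Their main theorem says that, given an independence oracle, the features it reports as solid are exactly those shared by all causal models that fit the experiments. The original proof rests on the marginalization theory of ancestral graphs and on the Spirtes–Richardson characterization of Markov equivalence. We give a proof that assumes neither. One relation on walks handles separation, inducing paths and marginalization together, and two short inductions, each driven by a childless vertex, replace the equivalence theory. The only result imported is the soundness of FCI, which COmbINE calls as a subroutine.

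## 1. Introduction

An experiment rarely determines a causal structure, and several experiments together may still leave many candidates. A method that combines them should report all the features on which the candidates agree, and no others. Triantafillou and Tsamardinos (2014), henceforth TT, state this guarantee for their algorithm COmbINE.

COmbINE runs FCI on each data set and obtains a partial ancestral graph (PAG). It then writes clauses for the adjacencies, unshielded triples and discriminating paths of each PAG. The difficulty is to show that a graph satisfying these few clauses reproduces *every* observed dependence and independence. TT delegate this to the theory of maximal ancestral graphs (MAGs).

Here we prove it from the definitions, using two observations.

1. A minimal collider path in a MAG, if it is not a single edge, has an interior vertex with no child on the path. Cutting there leaves two minimal collider paths. By induction, the clauses fix every collider on the path.
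2. If two MAGs share their minimal collider paths, a vertex that is childless in one can be deleted from *both* without changing any separation among the other vertices. By induction, the two MAGs have the same separations.

The theorem is obtained under TT's assumptions, with arbitrary latent confounding, overlap and intervention targets.

Section 2 discusses earlier work. Section 3 sets up the graphical tools. Section 4 describes the SAT instance and proves the theorem, and Section 5 concludes. The supporting statements are proved in Appendix A.

## 2. Related Work

The proof of TT uses the inducing-path and marginalization theorems of Richardson and Spirtes (2002), an extension of the former to semi-Markov models, and the equivalence criterion of Spirtes and Richardson (1996). That criterion concerns paths that are discriminating in two MAGs, whereas the clauses concern paths that are discriminating in the PAG. The two notions differ, since a discriminating path need not remain one in an equivalent MAG. The colliders with order of Ali et al. (2009) bridge the difference, through a theorem whose proof occupies Sections 3.4–3.10 of their paper. We work with the paths of the PAG directly. We keep TT's outer frame, namely the check on the search graph and the passage to the SAT backbone, a device also used by Hyttinen et al. (2013).

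A second line of work gives other criteria for Markov equivalence. The closest is that of Zhao et al. (2005), who introduced minimal collider paths. The statement of Lemma 5 is essentially the sufficiency half of their theorem, which Meek and Sadeghi (2026) extend to more general graphs. Hu and Evans (2020) and Wienöbst et al. (2022) give criteria suited to fast algorithms. Venkateswaran and Perković (2024) relate minimal collider paths to discriminating paths and to the PAG, which is also the subject of Lemma 10. The last step of our proof of that lemma follows Lemma 3.10 of Ali et al. (2009).

Deleting a vertex without changing separations is the idea of a *removable* variable (Akbari et al., 2021). Mokhtarian et al. (2024) note that childless vertices are removable and that equivalent MAGs have the same removable vertices. There equivalence is a hypothesis, while here removability is established first and equivalence follows.

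Lemma 2 is a form of the moralization criterion (Lauritzen et al., 1990; Richardson, 2003). Proposition 4 is the marginalization theorem of Richardson and Spirtes (2002), stated for semi-Markov models. Working with walks that detour to a descendant and return is a familiar device (Shachter, 1998; Koster, 2002). Our contribution is the proof, in particular the two childless-vertex inductions, which we have not seen elsewhere.

## 3. Mixed Causal Models

Graphs are finite and loopless, with directed and bidirected edges. We write $\mathrm{An}(T)$ for the set of ancestors of $T$, including $T$ itself. We write $u \mathbin{*\!\!\to} v$ for an edge with an arrowhead at $v$.

A **walk** may repeat vertices, and a **path** may not. An interior occurrence of a vertex on a walk is a **collider** if both incident edges have arrowheads at it, and a **non-collider** otherwise.

### 3.1 Semi-Markov causal models and free walks

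A **semi-Markov causal model (SMCM)** is a graph without directed cycles. A pair of vertices may carry both a directed and a bidirected edge.

Distinct vertices $x,y\notin Z$ are **m-connected** given $Z$ if some path between them has all its non-colliders outside $Z$ and all its colliders in $\mathrm{An}(Z)$. Otherwise they are **m-separated**. Separation of sets is defined pairwise.

**Definition 1 (free walk).** A walk is **$Z$-free** if none of its non-colliders is in $Z$. For $x\neq y$, write
$$x\sim_{\mathcal G}y\ [Z,W]$$
if $\mathcal G$ has a $Z$-free walk from $x$ to $y$ with all its vertices in $W$.

We use two elementary facts.

**(W1)** *Deleting a closed subwalk preserves $Z$-freeness and does not increase the number of colliders.* The deletion merges two occurrences of a vertex. If the merged occurrence is a non-collider, it inherits a tail from an old occurrence, which was therefore a non-collider. If it is a collider and neither old occurrence was, the deleted part had tails at both ends and so contained a collider.

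**(W2)** *Every vertex on a walk is an ancestor of an end or of a collider.* From a non-collider, follow directed edges along the walk for as long as possible.

**Lemma 2.** *In an SMCM $\mathcal G$, distinct $x,y\notin Z$ are m-connected given $Z$ if and only if $x\sim_{\mathcal G}y\ [Z,\mathrm{An}(\{x,y\}\cup Z)]$.*

The proof is in Appendix A.

### 3.2 Maximal ancestral graphs as projections

Let $\mathcal G$ be an SMCM on $V$, and let $O\subseteq V$.

**Definition 3 (projection).** A walk between $a,b\in O$ is **$O$-inducing** if it is $O$-free and lies in $\mathrm{An}(\{a,b\})$. The **projection** $\mathcal G_O$ has vertex set $O$, and has one edge between distinct $a,b$ whenever an $O$-inducing walk joins them. The mark at $a$ is a tail if $a\in\mathrm{An}_{\mathcal G}(b)$, and an arrowhead otherwise.

By (W1) and (W2), such a walk exists exactly when there is an inducing path with respect to $V\setminus O$ in the usual sense. We also need the following fact.

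**(W3)** *If an inducing walk between $a$ and $b$ has a tail at its end $b$, then $b\in\mathrm{An}(a)$.* Its edge at that end is $b\to c$ with $c\in\mathrm{An}(\{a,b\})$, and acyclicity excludes $c\in\mathrm{An}(b)$.

An SMCM on $V$ is **ancestral** if $a\mathbin{*\!\!\to}b$ implies $b\notin\mathrm{An}(a)$. It is a **MAG** if it is also **maximal**, meaning that distinct vertices joined by a $V$-inducing walk are adjacent.

**Proposition 4.** *$\mathcal G_O$ is a MAG with the same ancestor relations and m-separations among $O$ as $\mathcal G$.*

The proof is in Appendix A.

These definitions match those of TT. By Lemma 2, an $O$-inducing walk makes $a,b$ m-connected given every subset of $O\setminus\{a,b\}$. Conversely, a path that m-connects them given $(O\cap\mathrm{An}(\{a,b\}))\setminus\{a,b\}$ is $O$-inducing. Thus maximality has its usual meaning, and $\mathcal G_O$ is the usual marginal MAG.

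### 3.3 Markov equivalence and the output of FCI

A **collider path** is a path all of whose interior vertices are colliders. A single edge qualifies. A **chord** of a path is an edge between two non-consecutive vertices of it.

A collider path in a MAG is **minimal** if every chord has a tail at an interior vertex of the path. A chord without such a tail gives a shorter collider path. Hence every collider path has a subsequence with the same ends that is a minimal collider path.

**Lemma 5.** *Let $\mathcal M,\mathcal N$ be MAGs on $O$. If every minimal collider path of either is a collider path of the other, they have the same m-separations.*

The proof is in Appendix A.

A path $\langle w,\dots,u,v,z\rangle$ is **discriminating** for $v$ if $w,z$ are non-adjacent and every vertex strictly between $w$ and $v$ is a collider on the path and a parent of $z$. We allow $w=u$, so unshielded triples are the discriminating paths with three vertices. A PAG may have undetermined marks, drawn as circles. A path is discriminating in a PAG if the PAG shows the required marks.

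Run FCI with an oracle for the m-separations of a MAG $\mathcal M$, and let $\mathcal P$ be its output. We use two properties.

**(F1)** $\mathcal P$ has the adjacencies of $\mathcal M$, and every arrowhead or tail of $\mathcal P$ is present in $\mathcal M$.

**(F2)** Let $\langle w,\dots,u,v,z\rangle$ be discriminating in $\mathcal P$. If $v$ is a collider on it in $\mathcal M$, then $\mathcal P$ shows this collider. If it is not, and $\mathcal P$ shows $u\mathbin{*\!\!\to}v$, then $\mathcal P$ shows $v\to z$.

Property (F1) is the soundness of FCI (Spirtes et al., 2000; Zhang, 2008). Given (F1), property (F2) holds because FCI applies its rules until none applies. In Zhang's numbering, R0 and R1 give (F2) for unshielded triples. On a longer path, R4 leaves no circle at $v$ on the edge to $z$. If that mark is an arrowhead, R2 applied to $u\to z\mathbin{*\!\!\to}v$ gives $u\mathbin{*\!\!\to}v$. If it is a tail, the edge is $v\to z$, since without selection bias the rules place tails only on directed edges. The completeness theorem for FCI is not needed.

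## 4. Learning causal structure from overlapping interventions

Experiment $i$ measures $O_i$ and manipulates $I_i\subseteq O_i$. Put $V=\bigcup_iO_i$. For an SMCM $\mathcal S$ on $V$, let $\mathcal S^{I_i}$ be obtained by deleting all edges with an arrowhead at a vertex of $I_i$, and put
$$\mathcal M_i(\mathcal S)=(\mathcal S^{I_i})_{O_i}.$$

We adopt the standing assumptions of TT's theorem:

- There is an SMCM $\mathcal S^*$ such that the independence model $\mathcal J_i$ of each experiment consists of the m-separations among $O_i$ in $(\mathcal S^*)^{I_i}$.
- FCI has an oracle for $\mathcal J_i$. We denote its output by $\mathcal P_i$.
- No limit is placed on conditioning sets or path lengths.

**Definition 6 (consistency).** $\mathcal S$ is **consistent**, or *possibly underlying*, if the m-separations of $\mathcal M_i(\mathcal S)$ are exactly $\mathcal J_i$ for every $i$.

By Proposition 4, $\mathcal S^*$ is consistent.

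### 4.1 The SAT instance

COmbINE first builds a search graph $\mathcal H_0$. It joins $a,b$ if they are adjacent in some $\mathcal P_i$, or if no $i$ has $a,b\in O_i\setminus I_i$. It puts an arrowhead at $a$ on this edge only if one of the following holds:

- some $\mathcal P_i$ shows that arrowhead;
- for some $i$, we have $a\in I_i$ and $b\in O_i\setminus I_i$, and $a,b$ are non-adjacent in $\mathcal P_i$.

An SMCM **fits** $\mathcal H_0$ if all its adjacencies are in $\mathcal H_0$ and it has no edge $a\to b$ where $\mathcal H_0$ has an arrowhead at $a$. The core variables describe the edges and endpoints left open by $\mathcal H_0$. Subject to the structural clauses, they range over the SMCMs $\mathcal S$ that fit $\mathcal H_0$.

Two families of auxiliary variables are defined from the core variables. The variable $\mathit{ancestor}(a,b,i)$ says that $a$ is an ancestor of $b$ in $\mathcal S^{I_i}$. The variable $\mathit{adjacent}(a,b,i)$ says that some sequence of distinct vertices from $a$ to $b$, with consecutive vertices adjacent in $\mathcal S$, satisfies two conditions:

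**(E1)** No interior vertex is in $I_i$, and an end in $I_i$ is a parent of its neighbor in the sequence.

**(E2)** Every interior vertex in $O_i$ is head-to-head, and every head-to-head interior vertex is an ancestor of $a$ or $b$ in $\mathcal S^{I_i}$.

Here *head-to-head* means that $\mathcal S$ has an edge into the vertex from each of its two neighbors in the sequence. The algorithm enumerates only paths that are possible in $\mathcal H_0$, which loses nothing when $\mathcal S$ fits $\mathcal H_0$.

The remaining clauses come from the PAGs. They set $\mathit{adjacent}(a,b,i)$ according to $\mathcal P_i$. For each discriminating path $\langle w,\dots,u,v,z\rangle$ of $\mathcal P_i$, they assert the adjacencies and ancestor relations that make it discriminating. They also require
$$\mathit{ancestor}(v,u,i)\vee \mathit{ancestor}(v,z,i)$$
to be false if $\mathcal P_i$ shows a collider at $v$, and true otherwise.

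(The arXiv text of TT has misprints here. Items 4 and 5 of its Section 4.1 have their conclusions interchanged, and its formula for discriminating paths does not match their definition. We use the clauses as they are used in TT's own proofs.)

Finally, COmbINE discards conflicting literals, if there are any. It marks an edge, an absent edge or an endpoint as **solid** when that feature is common to all satisfying assignments.

**Definition 7 (agreement).** A MAG $\mathcal N$ **agrees** with a PAG $\mathcal P$ if:

- they have the same adjacencies; and
- every path discriminating for a vertex $v$ in $\mathcal P$ is discriminating in $\mathcal N$, and $v$ is a collider on it in $\mathcal N$ exactly when $\mathcal P$ shows it as one.

**Lemma 8.** *An SMCM $\mathcal S$ that fits $\mathcal H_0$ satisfies all the clauses if and only if $\mathcal M_i(\mathcal S)$ agrees with $\mathcal P_i$ for every $i$.*

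**Lemma 9.** *Every consistent SMCM fits $\mathcal H_0$.*

Both are direct checks, given in Appendix A.

### 4.2 Soundness and completeness of COmbINE

Call a triple **recorded** in $\mathcal P$ if $\mathcal P$ shows it as a collider and it, or its reverse, ends a discriminating path of $\mathcal P$. A recorded triple is a collider in every MAG that agrees with $\mathcal P$.

**Lemma 10.** *If a MAG $\mathcal N$ agrees with $\mathcal P_i$, then every triple of consecutive vertices on a minimal collider path of $\mathcal N$ is recorded in $\mathcal P_i$.*

The proof is in Appendix A.

**Theorem 11 (soundness and completeness).** *The SMCMs that satisfy the final formula of COmbINE are exactly the consistent SMCMs. Consequently, for edges, absent edges and endpoints:*

- ***Soundness.** Every solid feature is present in all consistent SMCMs.*
- ***Completeness.** Every feature present in all consistent SMCMs is solid.*

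**Proof.** Let $\mathcal S$ be consistent. It fits $\mathcal H_0$ by Lemma 9. Each $\mathcal M_i(\mathcal S)$ agrees with $\mathcal P_i$ by (F1) and (F2), so $\mathcal S$ satisfies all the clauses by Lemma 8. This applies in particular to $\mathcal S^*$. Hence there are no conflicts and no literal is discarded.

Conversely, let $\mathcal S$ satisfy the formula. By Lemma 8, both $\mathcal M_i(\mathcal S)$ and $\mathcal M_i(\mathcal S^*)$ agree with $\mathcal P_i$. They have the same adjacencies, and by Lemma 10 every minimal collider path of either is a collider path of the other. By Lemma 5 they have the same m-separations, namely $\mathcal J_i$. So $\mathcal S$ is consistent.

The two sets of graphs are equal, and therefore have the same common features. ∎

## 5. Conclusions

The guarantee for COmbINE follows from the soundness of FCI and elementary operations on walks. One induction shows that the clauses fix the minimal collider paths, and another shows that these fix the separations. Neither needs colliders with order, or an analysis of how the directed paths from colliders to the conditioning set change between two MAGs.

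Only (F1) and (F2) were used, so the theorem remains true if FCI applies only the rules R0–R4. As in TT, the result concerns an independence oracle and acyclic models without selection bias.

## Appendix A. Proofs

### Proof of Lemma 2

Put $A=\mathrm{An}(\{x,y\}\cup Z)$. An m-connecting path is $Z$-free, and it lies in $A$ by (W2).

Conversely, take a $Z$-free walk from $x$ to $y$ in $A$ with the fewest colliders. By (W1) we may take it to be a path. Suppose that it has a collider $c\notin\mathrm{An}(Z)$. Then a directed path avoiding $Z$ leads from $c$ to an end, say $x$. Substituting its reverse for the part from $x$ to $c$ gives a $Z$-free walk in $A$ with fewer colliders. So there is no such $c$, and the path is m-connecting. ∎

### Proof of Proposition 4

Put $\mathcal M=\mathcal G_O$. By definition, $a\to b$ in $\mathcal M$ implies $a\in\mathrm{An}_{\mathcal G}(b)$. Conversely, cutting a directed path of $\mathcal G$ between vertices of $O$ at its vertices in $O$ gives a directed path of $\mathcal M$. Thus ancestor relations agree, and $\mathcal M$ is ancestral.

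Let $T,Z\subseteq O$, let $x,y\in T$ be distinct, and put $A=\mathrm{An}_{\mathcal G}(T)$. We claim that
$$x\sim_{\mathcal G}y\ [Z,A]\iff x\sim_{\mathcal M}y\ [Z,A\cap O].\tag{1}$$
This suffices. Taking $T=\{x,y\}$ and $Z=O$ gives maximality. Taking $T=\{x,y\}\cup Z$ gives equality of m-separations, by Lemma 2.

($\Leftarrow$) Replace each edge of the walk by an $O$-inducing walk of $\mathcal G$, which lies in $A$. By (W3), arrowheads at the ends of the edge are preserved. So no new non-collider is in $O$.

($\Rightarrow$) At each collider outside $O$, insert a detour that follows a directed path towards $T$ until it first meets $O$, and returns the same way. The walk is still $Z$-free and in $A$, and now all its colliders are in $O$. Cut it at every occurrence of a vertex of $O$. The pieces have no colliders, so they are $O$-inducing by (W2).

Among all $Z$-free walks from $x$ to $y$ in $A$ written as concatenations of $O$-inducing pieces, choose one with the fewest pieces. Let $x=u_0,\dots,u_n=y$ be the ends of the pieces. By (W1) no piece is closed, so these vertices form a walk in $\mathcal M$.

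An interior $u_j\in Z$ is a collider of the concatenation. If it were an ancestor of $u_{j-1}$ or $u_{j+1}$, the two pieces meeting there would form a single $O$-inducing piece. Hence it is an ancestor of neither, and it is a collider on the walk in $\mathcal M$. ∎

### Proof of Lemma 5

Cut a $Z$-free path of either graph at its non-colliders, and shorten each piece to a minimal collider path. The pieces are then collider paths of the other graph, and they meet at vertices outside $Z$. Together with (W1), this gives
$$x\sim_{\mathcal M}y\ [Z,W]\iff x\sim_{\mathcal N}y\ [Z,W]\qquad\text{for all }x,y,Z,W.\tag{2}$$

We show by induction on $|O|$ that MAGs satisfying (2) have the same m-separations. Fix distinct $x,y\notin Z$, and put $T=\{x,y\}\cup Z$. If $\mathrm{An}(T)=O$ in both graphs, Lemma 2 and (2) give the result.

Otherwise one of the graphs, say $\mathcal M$, has a childless vertex $s\notin T$. Put $O'=O\setminus\{s\}$, and let $\mathcal K$ be either graph. Suppose that $a,b$ are adjacent in $\mathcal K_{O'}$. With $W=\mathrm{An}_{\mathcal K}(\{a,b\})$, we have
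$$a\sim_{\mathcal K}b\ [O',W]\ \Rightarrow\ a\sim_{\mathcal M}b\ [O',W]\ \Rightarrow\ a\sim_{\mathcal M}b\ [O,W]\ \Rightarrow\ a\sim_{\mathcal K}b\ [O,W].$$
The outer steps use (2). The middle step holds because a childless vertex is never a non-collider. By maximality, $a,b$ are adjacent in $\mathcal K$.

Every edge of $\mathcal K$ within $O'$ is $O'$-inducing, and it keeps its marks under projection because $\mathcal K$ is ancestral. Hence $\mathcal K_{O'}$ is just $\mathcal K-s$.

By Proposition 4, $\mathcal M-s$ and $\mathcal N-s$ are MAGs with the same m-separations among $O'$ as $\mathcal M$ and $\mathcal N$, respectively. They inherit (2), and $T\subseteq O'$, so the induction hypothesis applies. ∎

### Proof of Lemma 8

An $O_i$-inducing path from $a$ to $b$ in $\mathcal S^{I_i}$ satisfies (E1), because the vertices of $I_i\subseteq O_i$ receive no arrowheads. It satisfies (E2), because it is $O_i$-free and lies in $\mathrm{An}(\{a,b\})$.

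Conversely, take a sequence satisfying (E1) and (E2), and choose an edge between each consecutive pair. At a manipulated end, take the directed edge supplied by (E1). Elsewhere, take the bidirected edge if there is one, and the only edge otherwise. By (E1) and acyclicity, all these edges survive in $\mathcal S^{I_i}$. An interior vertex is a collider on the resulting path exactly when it is head-to-head. So the path is $O_i$-inducing by (E2) and (W2).

Thus $\mathit{adjacent}(a,b,i)$ expresses adjacency in $\mathcal M_i(\mathcal S)$. By Definition 3, an edge of this graph between $a$ and $b$ has a tail at $a$ exactly when $\mathit{ancestor}(a,b,i)$ holds. The clauses for $\mathcal P_i$ therefore state Definition 7. ∎

### Proof of Lemma 9

Let $\mathcal S$ be consistent, so that (F1) applies to each $\mathcal M_i(\mathcal S)$. An edge of $\mathcal S$ between $a,b\in O_i\setminus I_i$ survives the manipulation, so $a,b$ are adjacent in $\mathcal P_i$. Hence all adjacencies of $\mathcal S$ are in $\mathcal H_0$.

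Now let $a\to b$ be in $\mathcal S$, with $a,b\in O_i$. If $b\notin I_i$, then $a\to b$ is in $\mathcal M_i(\mathcal S)$. If $b\in I_i$, then $a,b$ are non-adjacent in $\mathcal M_i(\mathcal S)$, since an inducing walk would have a tail at $b$ and (W3) would give a directed cycle in $\mathcal S$. In neither case does experiment $i$ meet a condition for an arrowhead at $a$ in $\mathcal H_0$. ∎

### Proof of Lemma 10

Write $\mathcal P=\mathcal P_i$, and let $p=\langle v_0,\dots,v_n\rangle$ be a minimal collider path of $\mathcal N$. We use induction on $n$. There is nothing to prove for $n=1$, so let $n\ge2$. Parents, children and ancestors refer to $\mathcal N$.

*Cut at a vertex with no child on $p$.* By minimality, $v_0$ and $v_n$ are non-adjacent. By maximality of $\mathcal N$, some vertex of $p$ lies outside $\mathrm{An}(\{v_0,v_n\})$. Let $v_k$ be the last such vertex in a topological order. It is interior and has no child on $p$. No chord has a tail at $v_k$, so both $\langle v_0,\dots,v_k\rangle$ and $\langle v_k,\dots,v_n\rangle$ are minimal. By induction, every triple of $p$ is recorded, except possibly the one centered at $v_k$.

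*Find a path for $v_k$.* Reversing $p$ if necessary, assume that $z=v_{k+1}$ is not a parent of $v_{k-1}$. Let $h<k$ be the largest index such that $v_h$ is not a parent of $z$. It exists because minimality excludes $v_0\to z$.

By minimality, a chord between $v_h$ and $z$ could only be $z\to v_h$. For $h=k-1$ we have excluded this. For $h<k-1$ it would give $v_{h+1}\to z\to v_h\mathbin{*\!\!\to}v_{h+1}$, which is impossible in an ancestral graph. So $v_h$ and $z$ are non-adjacent.

*The path is discriminating in $\mathcal P$.* For $h<j\le k$, put $q_j=\langle v_h,\dots,v_j,z\rangle$. The path $q_{h+1}$ is an unshielded triple, so it is discriminating in $\mathcal P$.

Suppose that $q_j$ is discriminating in $\mathcal P$ and $j<k$. Since $v_j\to z$ in $\mathcal N$, agreement implies that $\mathcal P$ does not show $v_j$ as a collider on $q_j$. It does show $v_j$ as a collider on $p$, since that triple is recorded. By (F2), $\mathcal P$ shows $v_j\to z$, and so $q_{j+1}$ is discriminating in $\mathcal P$.

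Thus $q_k$ is discriminating in $\mathcal P$. Its last triple $\langle v_{k-1},v_k,v_{k+1}\rangle$ is a collider in $\mathcal N$, so by agreement it is recorded. ∎
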